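\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\bar X}
\newcommand{\hX}{\widehat X}
\allowdisplaybreaks

\title{End-of-Life Inventory Management: The Worst-Case Value of\\ Dynamic Stopping Grows with the Number of Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the end-of-life inventory model of Ozyoruk, Erkip and Ararat, a manufacturer may scrap its spare parts and switch permanently to an outside source. Their experiments indicate that choosing the time of this switch dynamically, rather than at time zero, matters less when more orders are allowed. We show that the opposite holds in the worst case. We assume Poisson demand with non-increasing intensity, a non-increasing outside price, a lost-sales cost between $1$ and $\eta$ times that price, and a non-negative scrapping cost whose interest does not exceed the holding cost. With a single final order, the ratio of the best static cost to the best dynamic cost is at most $\max\{\eta,3.15\}$, and its supremum is exactly $\eta$ when $\eta\ge 3.15$. With $b\ge2$ lots, counting the initial stock, and expected total demand $n$, the worst-case ratio has order $n^{1/4-2^{-b-1}}$ up to logarithmic factors. This holds for fixed $b$ and $\eta$ when the outside price is at most $n^{16}$ times the holding cost. The exponents are $1/8,\,3/16,\,7/32,\dots$, and $1/4$ for unrestricted ordering. In the instances that attain them, reordering alone and dynamic stopping alone each save a vanishing fraction of the cost, while together they save almost all of it.

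\medskip
\noindent\textbf{Keywords and phrases:} End-of-life inventory, optimal stopping, switching time, adaptivity gap, worst-case analysis, non-homogeneous Poisson process
\end{abstract}

\section{Introduction and Literature Review}

\subsection{Motivation and Literature Review}

Service obligations for a product can last many years after its production has ended. During this time the manufacturer has to decide how many spare parts to buy, and when to give up its own stock in favor of an outside source. The second decision can be made in two ways. A \emph{switching time} is fixed at time zero, so it can be announced to the outside source. A \emph{stopping time} reacts to the observed demand, so it is cheaper but cannot be announced. A manufacturer who is asked to commit to a date needs to know how much the commitment can cost.

The first studies of this decision allow one final order. \citet{pourakbar2012} combine the order with a switch to an alternative service policy, and they also consider partial scrapping. \citet{frenk2019a} solve the problem with a switching time, and \citet{frenk2019b} solve it with a stopping time. Repeated orders without an outside source are studied by \citet{teunter2002}, and by \citet{pince2011} for a demand rate that drops at a known date.

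\citet{ozyoruk2021} bring repeated orders and stopping into one model, classify its restrictions by a taxonomy, and compare them numerically. With one final order, a switching time costs up to $14.8\%$ more than a stopping time in their test bed, and $3.9$--$7.8\%$ more in their base case. With unrestricted ordering, even a policy that never stops loses only $0.4$--$5.6\%$ in the base case. Their Remarks 4.1 and 4.2 accordingly describe reordering and stopping as partly offsetting each other. This leaves two questions. How large can the value of dynamic stopping be in each model of the taxonomy? Do additional orders really reduce it? We are not aware of earlier worst-case results on either question.

The quantity that we study is an adaptivity gap in the sense of \citet{dean2008}, except that the static policy remains fully adaptive in its orders. Our proofs borrow several ideas. Iterated square roots describe the overshoot of multistage sampling procedures \citep{bartroff2006}, and related exponents arise for batched bandits \citep{perchet2016}. Lemma \ref{lem:lots} is an inventory version of this phenomenon, and it compares adaptive epochs with a fixed grid as \citet{gao2019} do. We also use the comparison of ageing distributions with the exponential distribution \citep{barlow1975}, and the break-even rule of rent-or-buy problems \citep{karlin1988}.

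\subsection{Novelty of the Approach and Contributions}

We compare the best switching time with the best stopping time under the same ordering rule. The answer is governed by the number $b$ of \emph{lots}, where the stock at time zero counts as one lot. Let $n$ be the expected total demand, let a lost sale cost at most $\eta$ times the outside price, and put
\[
\alpha_b:=\frac14-\frac1{2^{b+1}},\qquad \alpha_\infty:=\frac14 .
\]
Under the monotonicity and sign assumptions of Subsection \ref{sub:costs}, our contributions are as follows.
\begin{itemize}
\item \textit{One lot.} The ratio of the static cost to the dynamic cost is at most $\max\{\eta,3.15\}$ for every demand volume and horizon. For a final order at time zero and $\eta\geq3.15$, the worst case is exactly $\eta$ (Theorem \ref{thm:one}).
\item \textit{An upper bound for several lots.} The ratio is at most $3\eta$ plus a term of order $n^{\alpha_b}$, up to a factor that is logarithmic in $n$ and in the ratio of the outside price to the holding cost. Fixed ordering costs, scrapping costs and discounting are all allowed (Theorem \ref{thm:upper}).
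\item \textit{Matching examples.} For every $b\ge2$ the exponent $\alpha_b$ is attained with stationary costs and $\eta=1$. The static policy may even order without restriction. The examples have an expensive outside source and a long final phase of slow demand (Theorem \ref{thm:lower}).
\item \textit{Complementarity.} In the same examples, neither flexibility alone gives a first-order saving over one final order with a switching time. The two together reduce the cost by a power of $n$.
\end{itemize}

The mechanism behind these results is the following. Reordering lets the manufacturer enter a slow phase with very little stock on most demand paths. On a few paths the early demand is low and a large surplus remains. No order can remove this surplus, and only scrapping can. More orders make the typical path cheaper, so the exceptional paths gain weight.

Section \ref{sec:model} sets up the problem. Section \ref{sec:results} states the bounds. Section \ref{sec:example} gives an elementary example and the managerial insights, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

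\section{Problem Definition and Details}\label{sec:model}

We use the model of \citet{ozyoruk2021}. The review epochs are $\TT=\{0,1,\dots,T\}$ with $T\ge1$, and period $k$ is $[k,k+1)$. Demand is a Poisson process $N$ with intensity $\lambda$, mean function $\Lambda(t)=\int_0^t\lambda(u)\,du$ and natural filtration $(\cF_t)$. We write $N(s,t]:=N_t-N_s$. The symbol $\xi_\mu$ denotes a Poisson variable with mean $\mu$, and $\log$ is the natural logarithm.

\subsection{Representation of Expected Costs}\label{sub:costs}

The initial inventory is $x\in\ZZ_+$. An order of $m\geq1$ units arrives immediately and costs $c(m)=K+\bar c\,m$, where $K\ge0$ and $\bar c>0$. We set $c(0)=0$. Holding costs $c_1$ per unit per unit time. A demand that finds no stock at time $t$ is lost at cost $c_2(t)$. When the manufacturer stops, each remaining unit is scrapped at cost $c_4$, and each later demand is met at the outside price $c_3(t)$. The discount rate is $\delta\in[0,1]$. The discounted cost of outsourcing all demand after $t$ is
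\[
A(t):=\int_t^Te^{-\delta u}c_3(u)\lambda(u)\,du .
\]

A policy $\pi$ consists of a stopping time $\tau$ with values in $\TT$ and $\cF_k$-measurable orders $m_k\in\ZZ_+$, with $m_k=0$ for $k\ge\tau$. Since $\cF_0$ is trivial, either $\tau\equiv0$ or $\tau\ge1$. Let $\bX_t$ be the inventory that these orders would produce if nothing were scrapped. It is right-continuous, so $\bX_k$ includes $m_k$. The actual inventory is $X_t:=\bX_t\one_{\{t<\tau\}}$. The expected cost $J(\pi)$ is the sum of
\begin{gather*}
J_{\rm ord}=\EE\sum_{k<\tau}e^{-\delta k}c(m_k),\qquad
J_{\rm hold}=c_1\EE\int_0^Te^{-\delta t}X_t\,dt,\qquad
J_{\rm scr}=c_4\EE\big[e^{-\delta\tau}\bX_\tau\big],\\
J_{\rm lost}=\EE\int_0^\tau e^{-\delta t}c_2(t)\lambda(t)\one_{\{X_t=0\}}\,dt,\qquad
J_{\rm out}=\EE A(\tau).
\end{gather*}
Here and below, $dN_t$ is replaced by $\lambda(t)\,dt$ in expectations of integrals of predictable processes. We assume the following throughout.

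\smallskip
\noindent\textbf{MON:} The functions $\lambda$ and $c_3$ are finite, non-negative and non-increasing.

\noindent\textbf{POS:} $c_4\ge0$ and $c_1\ge\delta c_4$.

\noindent\textbf{PEN:} $c_3(t)\le c_2(t)\le\eta\,c_3(t)$ for all $t$, where $\eta\ge1$ is a constant.
\smallskip

MON and POS are among the assumptions under which \citet{ozyoruk2021} study switching times. In their experiments PEN holds with $\eta$ between $2$ and $15$.

\subsection{Taxonomy and the Number of Lots}

An \emph{ordering rule} $r$ is one of $M/Z$, $M/F$ and $\infty/F$, as described in Table \ref{tab:rules}. We write $V^{D/r}$ for the infimum of $J(\pi)$ over the policies that obey $r$. We write $V^{S/r}$ for the infimum over those with a deterministic $\tau$, which we call \emph{static}. A static policy may still adapt its orders to the demand.

We say that a \emph{lot} arrives at epoch $0$ if $\bX_0>0$, and at an epoch $k\ge1$ if $m_k>0$. The largest number of lots that a rule permits is denoted by $b$. We use the convention $2^{-\infty}=0$.

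\begin{table}[h!]
\centering
\begin{tabular}{|c|l|l|}
\hline
Rule & Orders allowed & Number of lots $b$\\ \hline
$M/Z$ & One at time zero (possibly empty), at most $M-1$ later & $M$\\
$M/F$ & At most $M$, at any epochs & $M+\one_{\{x>0\}}$\\
$\infty/F$ & No restriction & $\infty$\\ \hline
\end{tabular}
\caption{Ordering rules and their numbers of lots.}\label{tab:rules}
\end{table}

\section{Structural Results}\label{sec:results}

Subsection \ref{sub:one} treats a single lot. Subsection \ref{sub:upper} gives an upper bound for every ordering rule, and Subsection \ref{sub:lower} shows that its exponent cannot be improved.

\subsection{Results for a Single Lot}\label{sub:one}

Let $R_0=3.146\ldots$ be the root of $R=2+\log R$ in $(1,\infty)$.

\begin{thm}\label{thm:one}
If the rule $r$ has one lot, then $V^{S/r}\le\max\{\eta,R_0\}\,V^{D/r}$. Conversely, for every $\eta\ge1$, the supremum of $V^{S/1/Z}/V^{D/1/Z}$ over the instances that satisfy MON, POS and PEN is at least $\eta$. Hence this supremum equals $\eta$ when $\eta\ge R_0$.
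\end{thm}

The proof is given in Appendix \ref{app:one}. It rests on the fact that the remainder of a single lot, given that it is positive, has a light tail relative to its own mean. A rare decision to scrap therefore cannot remove most of the expected inventory. This property fails once a second lot is allowed.

\subsection{An Upper Bound for Several Lots}\label{sub:upper}

If $c_1=0$, then keeping the orders of any policy and never stopping shows that $V^{S/r}\le\eta V^{D/r}$. We therefore let $c_1>0$ and define
\begin{equation}\label{eq:sigma}
\ell:=\log\Big(4+\frac{2\Lambda(T)c_3(0)}{c_1}\Big),\qquad \sigma(t):=\sqrt{2\ell\Lambda(t)}+2\ell .
\end{equation}
The quantity $\sigma(t)$ serves as a safety stock for the demand up to time $t$.

\begin{thm}\label{thm:upper}
For each $b\in\{1,2,\dots\}\cup\{\infty\}$ there is a finite constant $C_b$, depending only on $b$, such that every instance with $c_1>0$ and every rule $r$ with $b$ lots satisfy
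\begin{equation}\label{eq:upper}
V^{S/r}\le\Big(3\eta+C_b\big(\Lambda(T)^{\alpha_b}\ell^{1/4}+\ell^{1/2}\big)\Big)V^{D/r}.
\end{equation}
Moreover,
\begin{equation}\label{eq:upper2}
V^{S/r}\le(3\eta+12)V^{D/r}+9\sqrt{c_1T\sigma(T)\,V^{D/r}} .
\end{equation}
\end{thm}

The proof, in Appendix \ref{app:upper}, turns an arbitrary policy into a static one without adding or enlarging any order. The main difficulty is that a dynamic policy may buy a large lot on a rare path and scrap it soon afterwards. A static policy would have to keep that lot. We trim such a lot to the demand up to the conditional median of $\tau$, plus a safety stock.

\subsection{A Matching Lower Bound}\label{sub:lower}

The next theorem is our main result. Since $V^{S/r}\ge V^{S/\infty/F}$, it bounds $V^{S/r}/V^{D/r}$ from below.

\begin{thm}\label{thm:lower}
Fix $b\in\{2,3,\dots\}\cup\{\infty\}$, $K\ge0$, $\bar c>0$, $c_1>0$ and $c_4\ge0$, and let $\delta=0$. For every sufficiently large integer $n$ there are two instances with the following properties. Each has $T\le 2n$, $\Lambda(T)\le n+1$, a constant price $c_2=c_3$, and a non-increasing intensity that is constant within periods.
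\begin{enumerate}
\item[(i)] The first has $x>0$ and $c_3\le n^{16}$. For every rule $r$ with $b$ lots,
\[
V^{S/\infty/F}\big/V^{D/r}=\Omega\big(n^{\alpha_b}/\log n\big).
\]
\item[(ii)] The second has $x=0$ and $c_3\le\exp((\log n)^4)$. For every rule $r$ with $b$ lots,
\[
V^{S/\infty/F}\big/V^{D/r}=\Omega\big(n^{\alpha_b}/(\log n)^{5/2}\big).
\]
\end{enumerate}
In both cases, as $n\to\infty$,
\begin{equation}\label{eq:compl}
\frac{V^{D/1/Z}}{V^{S/1/Z}}\to1,\qquad \frac{V^{S/\infty/F}}{V^{S/1/Z}}\to1,\qquad \frac{V^{D/r}}{V^{S/1/Z}}\to0 .
\end{equation}
The implied constants depend only on the parameters fixed above.
\end{thm}

The construction and the proof are in Appendix \ref{app:lower}. We may apply part (i) with $c_1=1$ and with $n-1$ in place of $n$. Together with \eqref{eq:upper}, this determines the worst case up to logarithmic factors.

\begin{cor}\label{cor:exponent}
Fix $\eta\ge1$ and $b\in\{2,3,\dots\}\cup\{\infty\}$. Let $\mathcal R_b(n)$ be the supremum of $V^{S/r}/V^{D/r}$ over the rules with $b$ lots and the instances with $V^{D/r}>0$, $c_1>0$, $\Lambda(T)\le n$ and $c_3(0)\le n^{16}c_1$. Then
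\[
\mathcal R_b(n)=\Omega\big(n^{\alpha_b}/\log n\big)\qquad\text{and}\qquad \mathcal R_b(n)=O\big(n^{\alpha_b}(\log n)^{1/4}\big).
\]
\end{cor}

Table \ref{tab:results} lists the outcome for the models in the taxonomy.

\begin{table}[h!]
\centering
\begin{tabular}{|l|c|c|}
\hline
Ordering rule & Lots & Worst-case $V^{S/r}/V^{D/r}$\\ \hline
$1/Z$ & $1$ & between $\eta$ and $\max\{\eta,R_0\}$\\
$2/Z$, or $1/F$ with $x>0$ & $2$ & $n^{1/8}$\\
$3/Z$, or $2/F$ with $x>0$ & $3$ & $n^{3/16}$\\
$4/Z$, or $3/F$ with $x>0$ & $4$ & $n^{7/32}$\\
$\infty/F$ & $\infty$ & $n^{1/4}$\\ \hline
\end{tabular}
\caption{The worst-case value of dynamic stopping. The last four rows hold up to logarithmic factors over the instances of Corollary \ref{cor:exponent}.}\label{tab:results}
\end{table}

The exponent has the following informal explanation. Suppose that a fast phase with demand $n$ is followed by a long slow phase. Let it cost $1$ to hold a unit through the slow phase and $B$ to outsource that phase. Each lot takes a square root of the remaining uncertainty, so $b$ lots typically leave $n^{2^{-b}}$ units. With some small probability $p$, the first lot alone exceeds the demand and leaves about $\sqrt n$ units. A dynamic policy scraps them and pays about $n^{2^{-b}}+pB$ in total. A static policy pays at least about $\min\{B,p\sqrt n\}$. Taking $B=p\sqrt n$ and $pB=n^{2^{-b}}$ gives a ratio of order $1/p=n^{\alpha_b}$.

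\section{An Example and Managerial Insights}\label{sec:example}

\subsection{An Example with Two Demand Rates}

Theorem \ref{thm:lower} is asymptotic in the demand volume. The effect is already visible at moderate volumes, with a single drop in the demand rate, when the horizon is long and the outside source is expensive.

\begin{prop}\label{prop:two}
Let $n>0$, $x\ge1$ and $B\ge1$. There is a sequence of instances with initial inventory $x$, stationary costs, $c_2=c_3$, two demand rates and $\Lambda(T)\to n$, along which
\[
\liminf\frac{V^{S/\infty/F}}{V^{D/\infty/F}}\ge\frac{\min\{B,\ \EE(x-\xi_n)^+\}}{1+(B-1)\PP\{\xi_n<x\}} .
\]
For $n=x=500$ and $B=8.9$, the right-hand side exceeds $1.79$.
\end{prop}

The proof is given in Appendix \ref{app:two}. The expected total demand in the experiments of \citet{ozyoruk2021} is also $500$. At that volume, but with other costs and horizons, a preset switch can thus lose more than $79\%$ under unrestricted ordering.

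\subsection{Managerial Insights}

\noindent\textbf{Insight 1:} Reordering and stopping should be evaluated together. By \eqref{eq:compl}, a manufacturer who tests each one separately against a final order may reject both, although the pair would remove most of the cost.

\smallskip
\noindent\textbf{Insight 2:} The right to delay a single order already changes the worst case. With initial stock, the rule $1/Z$ has a ratio that is bounded for fixed $\eta$, whereas the rule $1/F$ has exponent $1/8$.

\smallskip
\noindent\textbf{Insight 3:} Inequality \eqref{eq:upper2} provides a screening test. For fixed $\eta$, the ratio can be large only if carrying one safety stock through the whole horizon, at cost $c_1T\sigma(T)$, is much more expensive than the entire optimal policy. Commitment thus loses at most a constant factor when purchasing costs dominate this carrying cost.

\section{Conclusions with Practical Implications and Possible Extensions}\label{sec:conclusion}

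We have bounded the value of a stopping time over a switching time for each ordering rule in the taxonomy of \citet{ozyoruk2021}, under MON, POS and PEN. With one lot, the worst case is controlled by the lost-sales premium alone. With more lots it grows as a power of the demand volume, and each additional lot raises the exponent. These results do not conflict with the published experiments. They show that the offsetting effect seen there belongs to the tested parameters and is not a property of the model. In practice, a commitment deserves the most care when an expensive outside source is combined with a long phase of slow demand.

Several questions remain open. The bounds of Corollary \ref{cor:exponent} differ by a factor $(\log n)^{5/4}$. The exact single-lot ratio is not determined for $\eta<R_0$. Our examples use large prices, and we have not tried to minimize the power $16$. Finally, the upper bounds do not cover scrapping revenues, that is, $c_4<0$.

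\appendix

\section{Auxiliary Results}

The first lemma collects standard facts on the Poisson distribution.

\begin{lem}\label{lem:poisson}
Let $\mu>0$, $a>0$ and $j\in\ZZ_+$.
\begin{enumerate}
\item[(a)] $\PP\{\xi_\mu\le\mu-a\}\le e^{-a^2/(2\mu)}$ and $\PP\{\xi_\mu\ge\mu+a\}\le e^{-a^2/(2\mu+a)}$. In particular, $\PP\{\xi_\mu\ge\mu+\sqrt{2a\mu}+a\}\le e^{-a}$.
\item[(b)] $\EE(\xi_\mu-j)^+\le\mu\,\PP\{\xi_\mu\ge j\}$.
\item[(c)] $\PP\{\xi_\mu=j\}\le(2\mu)^{-1/2}$.
\item[(d)] If $j\ge\mu$, then $\PP\{\xi_\mu=j\}\ge e^{-(j-\mu)^2/(2\mu)}/(e\sqrt j)$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) consists of the Chernoff and Bernstein bounds. Part (b) follows from $\EE[\xi_\mu;\xi_\mu>j]=\mu\PP\{\xi_\mu\ge j\}$. For (c), Fourier inversion and the inequality $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$ give the bound $\sqrt{\pi/(8\mu)}$. Part (d) follows from $j!\le e\sqrt j\,(j/e)^j$ and from $(1+u)\log(1+u)-u\le u^2/2$ for $u\ge0$.
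\end{proof}

The next lemma limits the share of a single lot that a rare stopping decision can remove.

\begin{lem}\label{lem:share}
Let $y\ge1$ be an integer, and let $W$ have the law of $y-\xi_\mu$ given $\xi_\mu<y$. Let $g\colon\ZZ_+\to[0,\infty)$ be concave and non-decreasing, and let $p\in(0,1)$. If an event $G$ satisfies $\EE[g(W);G]<p\,\EE g(W)$, then
\[
\EE[W;G]\le p\big(1+\log(1/p)\big)\EE W .
\]
\end{lem}

\begin{proof}
The Poisson distribution function is log-concave, so $\PP\{W>i+j\}\le\PP\{W>i\}\PP\{W>j\}$ for $i,j\in\ZZ_+$. Take $i=\lfloor a\rfloor$ and sum over $j$. This gives $\EE(W-a)^+\le\PP\{W>a\}\,\EE W$ for real $a\ge0$. The derivative of the left-hand side is $-\PP\{W>a\}$ almost everywhere. Hence
\begin{equation}\label{eq:exp}
\EE(W-a)^+\le e^{-a/\EE W}\,\EE W .
\end{equation}

Choose an integer $m\ge1$ and a function $\phi$ with values in $[0,1]$ such that $\phi=0$ below $m$, $\phi=1$ above $m$, and $\EE\phi(W)=p$. Both $\phi$ and $g$ are non-decreasing, so
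\[
\EE[g(W)\phi(W)]\ge p\,\EE g(W)>\EE[g(W);G].
\]
The hypothesis implies that $g$ is not identically zero. By concavity, $g(j)>0$ for $j\ge1$, and $j/g(j)$ is non-decreasing. Therefore
\[
\big(\one_G-\phi(W)\big)\Big(W-\frac{m}{g(m)}\,g(W)\Big)\le0 .
\]
Taking expectations gives $\EE[W;G]\le\EE[W\phi(W)]\le ap+\EE(W-a)^+$. Now apply \eqref{eq:exp} with $a=\log(1/p)\,\EE W$.
\end{proof}

\section{Proof of the Result in Subsection \ref{sub:one}}\label{app:one}

\begin{proof}[Proof of Theorem \ref{thm:one}]
\textbf{Upper bound.} Consider a policy $\pi$ that obeys $1/Z$. If $\tau\equiv0$, it is already static, so let $\tau\ge1$. Put $y=x+m_0$ and $I_t=(y-N_t)^+$. Integration by parts gives
\[
e^{-\delta\tau}I_\tau=e^{-\delta T}I_T+\delta\int_\tau^Te^{-\delta t}I_t\,dt+\int_{(\tau,T]}e^{-\delta t}\one_{\{I_{t-}>0\}}\,dN_t .
\]
It follows that
\begin{equation}\label{eq:single}
J(\pi)=J_0+(c_1-\delta c_4)\,\EE\int_0^\tau e^{-\delta t}I_t\,dt+\EE\int_0^Te^{-\delta t}\lambda(t)f_t(\tau)\,dt ,
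\end{equation}
where $J_0=c(m_0)+c_4\EE[e^{-\delta T}I_T+\delta\int_0^Te^{-\delta t}I_t\,dt]\ge0$ does not depend on $\tau$, and
\[
f_t(\tau)=\begin{cases}c_2(t)\one_{\{I_t=0\}},&t<\tau,\\ c_3(t)+c_4\one_{\{I_t>0\}},&t\ge\tau.\end{cases}
\]
Given $\cF_k$, on the event $\{\tau\le k\}$, the part of the last integral over $[k,T]$ has expectation $g_k(I_k)$, where
\[
g_k(j)=A(k)+c_4\int_k^Te^{-\delta t}\lambda(t)\PP\{N(k,t]<j\}\,dt .
\]
The increment $g_k(j)-g_k(j-1)$ equals $c_4\EE[e^{-\delta\zeta_j};\zeta_j\le T]$, where $\zeta_j$ is the time of the $j$th arrival after $k$. Hence $g_k$ is non-negative, non-decreasing and concave.

Let $p=1/R_0$, so that $p(1+\log(1/p))=1-p$. Let $\theta$ be the first epoch $k\ge1$ with
\begin{equation}\label{eq:theta1}
\EE[g_k(I_k);I_k>0,\ \tau\le k]\ge p\,\EE[g_k(I_k);I_k>0].
\end{equation}
It exists because $k=T$ qualifies. We replace $\tau$ by $\theta$ and compare the terms of \eqref{eq:single}.

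For $1\le k<\theta$, Lemma \ref{lem:share}, applied conditionally on $\{I_k>0\}$, gives $\EE[I_k;\tau\le k]\le(1-p)\EE I_k$. Since $\tau\ge1$ and $e^{-\delta t}I_t$ is non-increasing,
\[
\EE\int_0^\theta e^{-\delta t}I_t\one_{\{\tau\le t\}}\,dt\le\sum_{k=1}^{\theta-1}e^{-\delta k}\EE[I_k;\tau\le k]\le(1-p)\,\EE\int_0^\theta e^{-\delta t}I_t\,dt .
\]
So the second term of \eqref{eq:single}, which is non-negative by POS, grows by a factor of at most $1/p$.

For the third term, PEN gives $f_t(\theta)\le\eta f_t(\tau)$ when $t<\theta$. Over $[\theta,T]$ the static policy pays
\[
A(\theta)\PP\{I_\theta=0\}+\EE[g_\theta(I_\theta);I_\theta>0].
\]
Over the same interval $\pi$ pays at least $A(\theta)\PP\{I_\theta=0\}+\EE[g_\theta(I_\theta);I_\theta>0,\tau\le\theta]$. By \eqref{eq:theta1}, this part also grows by a factor of at most $1/p$. This proves the bound for $1/Z$.

The other rule with one lot is $1/F$ with $x=0$. Take an optimal deterministic Markov policy of its dynamic program. The inventory stays at zero until the order is placed. So the policy either is static or orders at a deterministic epoch $k$. In the latter case we apply the argument above on $[k,T]$.

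\smallskip
\textbf{Lower bound.} Let $x=K=\bar c=c_3=1$, $c_2=\eta$, $c_1=c_4=\delta=0$ and $\lambda\equiv\varepsilon$. Fix $T$ and let $\varepsilon\downarrow0$. An order at time zero costs at least $1$, and a switch before $T$ costs at least $\varepsilon$. Hence, for small $\varepsilon$,
\[
V^{S/1/Z}=\eta\,\EE(N_T-1)^+\sim\eta\,\varepsilon^2T^2/2 .
\]
Now consider the policy that does not order and stops at the first review after the first demand. It pays the premium $\eta-1$ only within the period of that demand. Thus
\[
V^{D/1/Z}\le\EE(N_T-1)^++(\eta-1)T\,\EE(\xi_\varepsilon-1)^+\sim\Big(1+\frac{\eta-1}{T}\Big)\frac{\varepsilon^2T^2}{2}.
\]
Letting $T\to\infty$ completes the proof.
\end{proof}

\section{Proof of the Result in Subsection \ref{sub:upper}}\label{app:upper}

Fix a policy $\pi$ with at most $b$ lots and finite cost $V:=J(\pi)$. Let $U_t$ be the number of demands in $[0,t]$ that are not served from stock. Since $c_2\ge c_3$ and $A$ is non-increasing,
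\begin{equation}\label{eq:basic}
\int_0^Te^{-\delta t}c_3(t)\lambda(t)\PP\{X_t=0\}\,dt\le V,\qquad A(t)\,\PP\{\tau\le t\}\le V .
\end{equation}
For finite $b$ put $\gamma:=(32b)^2$. The first lemma shows that $b$ lots cannot track the demand much more closely than $\Lambda(t)^{2^{-b}}$.

\begin{lem}\label{lem:lots}
Let $b<\infty$ and $1\le L\le\Lambda(t)^{2^{-b}}/\gamma$. Then $\PP\{\tau>t,\ U_t\le L,\ X_t\le L\}\le1/4$.
\end{lem}

\begin{proof}
Call the event $G$. Put $s_i=(\gamma L)^{2^i}/\gamma$ for $0\le i\le b$. Then $s_0=L$, $s_i=\gamma s_{i-1}^2$ and $\Lambda(t)\ge\gamma s_b$. Choose times $t_1<\dots<t_{b+1}<t$ with $\Lambda(t)-\Lambda(t_j)=s_{b+1-j}$. Let $\kappa_j$ be the epoch of the $j$th lot, with $\kappa_j=\infty$ if there is none. Since $\kappa_{b+1}=\infty$, either $\kappa_1>t_1$, or some $j\in\{1,\dots,b\}$ satisfies $\kappa_j\le t_j$ and $\kappa_{j+1}>t_{j+1}$.

In the first case $G$ implies $N_{t_1}\le L$. As $\Lambda(t_1)\ge s_b\ge\gamma L^2$, Lemma \ref{lem:poisson}(c) bounds the probability of this by $(L+1)/\sqrt{2s_b}\le1/(8b)$.

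In the second case put $i=b+1-j$, $y=\bX_{\kappa_j}$, $\xi=N(\kappa_j,t_{j+1}]$ and $\xi'=N(t_{j+1},t]$. Then $U_t\ge\xi-y$ and $\bX_t\ge y-\xi-\xi'$. So $G$ implies
\[
y-L-\xi'\le\xi\le y+L .
\]
On $\{\kappa_j\le t_j\}$, given $\cF_{\kappa_j}$, the variables $\xi$ and $\xi'$ are independent and Poisson. The first has mean at least $s_i-s_{i-1}\ge s_i/2$, and the second has mean $s_{i-1}$. By Lemma \ref{lem:poisson}(c), the displayed event has conditional probability at most
\[
\frac{2L+1+s_{i-1}}{\sqrt{s_i}}\le\frac{4s_{i-1}}{32b\,s_{i-1}}=\frac1{8b}.
\]
Summing over the $b+1$ possibilities proves the lemma.
\end{proof}

The second lemma shows that a policy must pay for holding inventory as long as outsourcing the remaining demand is expensive.

\begin{lem}\label{lem:hold}
Let $t_0\in(0,T)$ and $\delta t_0\le1$.
\begin{enumerate}
\item[(a)] If $A(t_0)>V$, then $c_1t_0\le2V$.
\item[(b)] If $b<\infty$ and $A(t_0)>12bV$, then $c_1t_0\Lambda(t_0)^{2^{-b}}\le44\gamma V$.
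\end{enumerate}
\end{lem}

\begin{proof}
We first prove that, for $L\ge0$,
\begin{equation}\label{eq:claim}
A(t_0)>V+c_3(t_0)\,bL\quad\Longrightarrow\quad c_1t_0\max\{1,L\}\le2V,
\end{equation}
where $bL=0$ if $L=0$. Let $w_0=c_3(t_0)\lambda(t_0)$. It is positive because $A(t_0)>0$. Define $w(t)=e^{-\delta t}\min\{c_3(t)\lambda(t),w_0\}$. By MON,
\[
w(t)\le c_3(t_0)\lambda(t),\qquad\int_0^Tw(t)\,dt=w_0\int_0^{t_0}e^{-\delta t}\,dt+A(t_0)\ge\frac{w_0t_0}2+A(t_0).
\]
After each lot and before the next one, at most $L$ demands can find the inventory in $[1,L]$. Hence $\int_0^T\lambda(t)\PP\{1\le X_t\le L\}\,dt\le bL$. We split $\int w$ according to whether $X_t=0$, $1\le X_t\le L$ or $X_t>L$, and use \eqref{eq:basic}. This gives
\[
\frac{w_0t_0}2+A(t_0)\le V+c_3(t_0)\,bL+w_0\int_0^Te^{-\delta t}\PP\{X_t>L\}\,dt .
\]
So the last integral is at least $t_0/2$. Since $X_t$ is an integer and $J_{\rm hold}\le V$, \eqref{eq:claim} follows. Part (a) is the case $L=0$.

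For (b), let $L=\Lambda(t_0)^{2^{-b}}/(2\gamma)$. We have to show that $c_1t_0L\le22V$. If $L<1$, this follows from (a). If $c_3(t_0)L\le11V$, it follows from \eqref{eq:claim}. In the remaining case, \eqref{eq:basic} gives
\[
\EE U_{t_0}\le eV/c_3(t_0)<L/4,\qquad\PP\{\tau\le t_0\}\le1/4 .
\]
Let $t\in[t_0/2,t_0]$. Concavity of $\Lambda$ gives $\Lambda(t)\ge\Lambda(t_0)/2$, so Lemma \ref{lem:lots} applies. With Markov's inequality for $U_t$, it yields $\PP\{X_t>L\}\ge1/4$. Therefore $V\ge c_1e^{-1}(t_0/2)(L/4)$, and $8e<22$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume $\tau\ge1$. Fix $\rho\ge2$, and let $\theta$ be the first epoch $k\ge1$ with $A(k)\le\rho V$. If $\theta=1$, put $\Xi=0$. If $\theta\ge2$, put
\[
t_0=\min\{\theta-1,1/\delta\}\ge1,\qquad\Xi=c_1t_0\sigma(t_0),
\]
with $1/0=\infty$. In this second case $A(t_0)\ge A(\theta-1)>\rho V$, so Lemma \ref{lem:hold}(a) gives $c_1\le2V$. Also $\rho V<A(0)\le c_3(0)\Lambda(T)$. By \eqref{eq:sigma} and \eqref{eq:basic}, we then have
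\begin{equation}\label{eq:facts}
\PP\{\tau<\theta\}\le1/\rho,\qquad e^{-\ell}\le\min\{1/4,1/\rho\},\qquad c_3(0)\Lambda(T)e^{-\ell}\le V .
\end{equation}
We construct a static policy that obeys the same ordering rule as $\pi$ and costs at most
\begin{equation}\label{eq:master}
(3\eta+10+\rho)V+18\,\Xi/\rho .
\end{equation}

\smallskip
\textbf{Step 1: Trimming the orders.} For $k\ge1$ with $m_k>0$, define the $\cF_k$-measurable quantities
\[
\theta_k=\min\big\{j\in\TT:\PP\{\tau\le j\mid\cF_k\}\ge1/2\big\},\qquad u_k=\lfloor\Lambda(\theta_k)-\Lambda(k)+\sigma(\theta_k)\rfloor .
\]
Note that $\theta_k>k$. Let $\nu$ be the first $k\ge1$ with $m_k>0$ and $\bX_k>u_k$. Put $\nu=\infty$ if there is no such $k$, and also if $\theta=1$. The trimmed orders are
\[
\widehat m_k=m_k\ \ (k<\nu),\qquad\widehat m_\nu=(u_\nu-\bX_{\nu-})^+,\qquad\widehat m_k=0\ \ (k>\nu).
\]
They are adapted and satisfy $\widehat m_k\le m_k$. So they obey the ordering rule and cost at most $J_{\rm ord}$. Let $\hX$ be the inventory that they produce on $[0,T]$ without scrapping. Then $\hX\le\bX$.

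\smallskip
\textbf{Step 2: Lost sales.} Before $\min\{\nu,\tau\}$, the trimmed orders lose the same demands as $\pi$. On $\{\nu=\infty\}$, the lost-sales integral over $[\tau,T]$ is at most $\eta A(\tau)$.

On $\{\nu<\infty\}$ we have $\hX_\nu\ge u_\nu$. Since $\ell>1$, parts (a) and (b) of Lemma \ref{lem:poisson} show that the conditional expected number of demands lost in $(\nu,\theta_\nu]$ is at most $\Lambda(T)e^{-\ell}$. By \eqref{eq:facts}, their expected cost is at most $\eta V$. The lost-sales integral over $[\theta_\nu,T]$ is at most $\eta A(\theta_\nu)$, and $A(\theta_\nu)\le2\,\EE[A(\tau)\mid\cF_\nu]$ by the definition of $\theta_\nu$. Hence the expected lost-sales cost of $\hX$ on all of $[0,T]$ is at most
\begin{equation}\label{eq:lost}
J_{\rm lost}+2\eta J_{\rm out}+\eta V .
\end{equation}

\smallskip
\textbf{Step 3: Inventory before $\theta$.} If $\theta=1$, then $\hX=X$ on $[0,\theta)$. Let $\theta\ge2$ and $0<t<\theta$. We show that
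\begin{equation}\label{eq:inv}
\EE\hX_t\le5\,\EE X_t+3\sigma(t)/\rho .
\end{equation}
Let $\mathcal K$ consist of the epoch $0$ and the epochs $k\le t$ with $\widehat m_k>0$. Put
\begin{gather*}
Y_k=\hX_k-\big(\Lambda(t)-\Lambda(k)\big)-\sigma(t),\qquad Y=\max_{k\in\mathcal K}Y_k^+,\\
\Delta=\max_{k\in\TT,\,k\le t}\big(\Lambda(t)-\Lambda(k)-N(k,t]\big)^+ .
\end{gather*}
For the last $k\in\mathcal K$ we have $\hX_t=(\hX_k-N(k,t])^+$. Hence $\hX_t\le Y+\sigma(t)+\Delta$.

Suppose that $k\in\mathcal K$ and $Y_k>0$. We claim that $\PP\{\tau>t\mid\cF_k\}\ge1/2$. For $k=0$ this follows from \eqref{eq:facts}. For $k\ge1$ we have $\hX_k\le u_k$. If $\theta_k\le t$, this would give $Y_k\le0$. So $\theta_k>t$, which proves the claim.

Now fix $a\ge0$ and consider the first $k\in\mathcal K$ with $Y_k>a$. This is a stopping time, and it is finite exactly when $Y>a$. By the claim and Lemma \ref{lem:poisson}(a), the event
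\[
\{\tau>t\}\cap\{N(k,t]\le\Lambda(t)-\Lambda(k)+\sigma(t)\}
\]
has conditional probability at least $1/2-e^{-\ell}\ge1/4$. On this event $X_t\ge\hX_t\ge Y_k>a$. Thus $\PP\{Y>a\}\le4\PP\{X_t>a\}$, and so $\EE Y\le4\EE X_t$.

The variables $\Lambda(t)-\Lambda(k)-N(k,t]$ form a martingale as $k$ decreases. Doob's inequality for their exponentials gives $\PP\{\Delta\ge a\}\le e^{-a^2/(2\Lambda(t))}$. Integrating over $a\ge\sqrt{2\ell\Lambda(t)}$, we obtain
\[
\EE(\Delta-\sigma(t))^+\le\sqrt{\Lambda(t)/(2\ell)}\;e^{-\ell}\le\sigma(t)/\rho .
\]
Since $\PP\{\tau\le t\}\le1/\rho$, it follows that $\EE[\hX_t;\tau\le t]\le4\EE X_t+3\sigma(t)/\rho$. On $\{\tau>t\}$ we have $\hX_t\le X_t$. This proves \eqref{eq:inv}.

The function $\sigma$ is non-negative, non-decreasing and concave, so $\sigma(t)\le\sigma(t_0)\max\{1,t/t_0\}$. Either $\theta\le2t_0$ or $\delta t_0=1$. In both cases
\begin{equation}\label{eq:int}
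c_1\int_0^\theta e^{-\delta t}\sigma(t)\,dt\le3\,\Xi .
\end{equation}

\smallskip
\textbf{Step 4: The switching time.} Scrapping at $\theta$ may be expensive, so we allow a delay. Let $v=\lfloor c_4/c_1\rfloor$, $\theta'=\min\{\theta+v,T\}$ and
\[
\widehat H=c_1\int_0^{\theta'}e^{-\delta t}\EE\hX_t\,dt .
\]
We have $\hX_t\le X_t$ for $t<\tau$, and $e^{-\delta t}\hX_t\le e^{-\delta\tau}\bX_\tau$ for $t\ge\tau$. As $c_1v\le c_4$, the expected holding cost of $\hX$ on $[\theta,\theta']$ exceeds that of $\pi$ on this interval by at most $J_{\rm scr}$. With \eqref{eq:inv} and \eqref{eq:int}, we get
\[
\widehat H\le5J_{\rm hold}+J_{\rm scr}+9\,\Xi/\rho\le5V+9\,\Xi/\rho .
\]

If $\theta'=T$, we switch at $j=T$. The scrapping cost is then at most $J_{\rm scr}$. Otherwise we switch at an epoch $j\in\{\theta,\dots,\theta+v\}$ that minimizes $e^{-\delta j}\EE\hX_{j-}$. The inventory does not increase within a period, and $c_4<c_1(v+1)$. So the scrapping cost is at most
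\[
\frac{c_4}{v+1}\sum_{i=\theta}^{\theta+v}e^{-\delta i}\EE\hX_{i-}\le c_1\int_{\theta-1}^{\theta+v}e^{-\delta t}\EE\hX_t\,dt\le\widehat H .
\]
In both cases $j$ is deterministic and $A(j)\le\rho V$. The static policy places the orders $\widehat m_k$ for $k<j$ and switches at $j$. By \eqref{eq:lost}, it costs at most
\[
J_{\rm ord}+(J_{\rm lost}+2\eta J_{\rm out}+\eta V)+2\widehat H+J_{\rm scr}+\rho V ,
\]
which is bounded by \eqref{eq:master}.

\smallskip
\textbf{Step 5: The choice of $\rho$.} Let $\rho_b=12b$ for finite $b$, and $\rho_\infty=2$. Take
\[
\rho=\rho_b+\Lambda(T)^{\alpha_b}\ell^{1/4}+\ell^{1/2}.
\]
If $\theta\ge2$, then $\sqrt{\Lambda(t_0)}\le\Lambda(t_0)^{2^{-b}}\Lambda(T)^{2\alpha_b}$, and Lemma \ref{lem:hold} gives
\[
\Xi\le C_b'\big(\Lambda(T)^{2\alpha_b}\ell^{1/2}+\ell\big)V\le C_b'\rho^2V,
\]
where $C'_b$ depends only on $b$. For $b=\infty$ only part (a) of that lemma is used. Substituting in \eqref{eq:master} and taking the infimum over $\pi$ proves \eqref{eq:upper}.

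For \eqref{eq:upper2}, use $\Xi\le c_1T\sigma(T)$ and take $\rho=2+\sqrt{18c_1T\sigma(T)/V}$ when $V>0$. When $V=0$, the inequality $c_1\le 2V$ fails, so $\theta=1$ and \eqref{eq:master} vanishes.
\end{proof}

\section{Proof of the Result in Subsection \ref{sub:lower}}\label{app:lower}

All estimates in this section hold for sufficiently large $n$. The two instances differ in the initial inventory and in a parameter $z$. Let $z=4\sqrt{\log n}$ in case (i) and $z=(\log n)^2$ in case (ii). Let $q=b$ if $b<\infty$, and $q=\lceil\log_2\log n\rceil$ if $b=\infty$. In both cases $q=O(z^2)$ and $n^{2^{-q}}\le e\,n^{2^{-b}}$. Put
\[
p=z\sqrt{\log n}\;n^{-\alpha_b},\qquad d=\big\lfloor\sqrt{n/\log n}\big\rfloor,\qquad B=\frac{p\,n^{3/2}}{\log n}.
\]
Then $p\to0$ and $p\ge n^{-1/4}$. Moreover,
\begin{equation}\label{eq:scales}
pB=z^2n^{1+2^{-b}},\qquad B/n=o(pd),\qquad n^{5/4}\le B\le n^{3/2}.
\end{equation}
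Let $y$ be the smallest integer with $\PP\{\xi_n\le y\}\ge p$. Lemma \ref{lem:poisson}(a) gives $\PP\{\xi_n\le n-\sqrt{n\log n}\}\le n^{-1/2}$. Hence $n-\sqrt{n\log n}<y\le n$.

The horizon is $T=q+n$. Periods $0,\dots,q-1$ are \emph{fast}. Their intensities $\mu_0,\dots,\mu_{q-1}$ sum to $n$ and are defined by
\[
\mu_0+z\sqrt{\mu_0}=y,\qquad\mu_i=100z^2n^{2^{-i}}\ \ (2\le i\le q-1),\qquad\mu_1=n-\mu_0-\sum_{i=2}^{q-1}\mu_i .
\]
We have $\mu_0\sim n$ and $0\le n-y\le z\sqrt n/4$, and the last sum is $o(\sqrt n)$. So $z\sqrt n/2\le\mu_1\le2z\sqrt n$. Consequently
\begin{equation}\label{eq:mu}
\begin{gathered}
\mu_0\ge\dots\ge\mu_{q-1}\ge100z^2,\qquad \sqrt{\mu_{q-1}}\le10z\,n^{2^{-q}},\\
\mu_{i+1}\ge10z\sqrt{\mu_i}\quad(1\le i\le q-2).
\end{gathered}
\end{equation}
The constant price is
\[
c_2=c_3=\Gamma:=n\big/\EE(\xi_{\mu_0}-y)^+ .
\]
The remaining $n$ periods are \emph{slow}, with intensity $B/(n\Gamma)$. Outsourcing one slow period therefore costs $B/n$. The initial inventory is $x=y$ in case (i) and $x=0$ in case (ii).

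\begin{lem}\label{lem:inst}
The instances have the following properties.
\begin{enumerate}
\item[(a)] $n^5\le\Gamma\le e^{z^2}$.
\item[(b)] $\EE(y-d-\xi_n)^+\ge e^{-5}pd/2$.
\item[(c)] In case (ii), $\Gamma\,\EE(\xi_{\mu_0}-(y-d))^+\ge n^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Parts (a) and (b) of Lemma \ref{lem:poisson} give $\EE(\xi_{\mu_0}-y)^+\le ne^{-z^2/3}$. So $\Gamma\ge e^{z^2/3}\ge n^5$. Part (d) with $j=y+1$ gives $\Gamma\le en\sqrt{n+1}\,e^{(z+1)^2/2}\le e^{z^2}$.

(b) For integers $j\in(n-\sqrt{n\log n},\,y]$,
\[
\frac{\PP\{\xi_n=j-2d\}}{\PP\{\xi_n=j\}}=\prod_{i=0}^{2d-1}\frac{j-i}n\ge\Big(1-2\sqrt{\tfrac{\log n}n}\Big)^{2d}\ge e^{-5}.
\]
These values of $j$ have total probability at least $p-n^{-1/2}\ge p/2$. Hence $\PP\{\xi_n\le y-2d\}\ge e^{-5}p/2$, which implies (b).

(c) We have $y-d\ge\mu_0+z\sqrt{\mu_0}/2$ and $zd/\sqrt n\sim(\log n)^{3/2}$. So, for $j>y$,
\[
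\frac{\PP\{\xi_{\mu_0}=j-d\}}{\PP\{\xi_{\mu_0}=j\}}\ge\Big(\frac{y-d}{\mu_0}\Big)^d\ge\Big(1+\frac z{2\sqrt n}\Big)^d\ge n .
\]
Multiplying by $(j-y)\PP\{\xi_{\mu_0}=j\}$ and summing gives $\EE(\xi_{\mu_0}-(y-d))^+\ge n\,\EE(\xi_{\mu_0}-y)^+$.
\end{proof}

By (a), the slow periods have total expected demand less than $1$. Thus $\lambda$ is non-increasing and $\Lambda(T)\le n+1$. Part (a) also gives the bounds on $c_3$ stated in the theorem.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{Step 1: $V^{S/\infty/F}\ge B$.} Consider a static policy with switching time $\theta$. If $\theta\le q$, it outsources every slow period and pays at least $B$. Let $\theta>q$. If $X_0<y-d$, then we are in case (ii), and the lost sales in period $0$ cost at least $n^2>B$ by Lemma \ref{lem:inst}(c).

Otherwise $X_t\ge(y-d-N_t)^+$ for $t<\theta$, whatever the later orders are. For $q\le t<\theta$, Lemma \ref{lem:inst}(b) and \eqref{eq:scales} give
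\[
c_1\EE X_t\ge c_1\big(e^{-5}pd/2-1\big)\ge B/n .
\]
So each slow period costs at least $B/n$, whether it lies before or after $\theta$.

\smallskip
\textbf{Step 2: $V^{D/r}=O(pB)$.} Let $y_0=y$ and $y_i=\lceil\mu_i+3z\sqrt{\mu_i}\rceil$ for $1\le i\le q-1$. Consider the following policy. At each epoch $i<q$, order up to $y_i$ if the inventory is below $y_i$. At epoch $q$, stop if $N_q<y$. Otherwise continue until $T$ without ordering. This policy places at most $q-1$ orders after time zero, and in case (i) none at time zero. It therefore obeys every rule with $b$ lots.

The inventory never exceeds $n$. Hence ordering, scrapping, and holding in the fast periods cost $O(qn)$. The outside source costs $B\,\PP\{\xi_n<y\}\le pB$.

The lost sales in period $0$ cost $n$, by the definition of $\Gamma$. For the later lost sales, merge the slow periods with period $q-1$. Period $i\ge1$ then starts with at least $y_i$ units, and its demand has mean $\mu\in[\mu_i,\mu_i+1]$. By \eqref{eq:mu}, $y_i\ge\mu+2z\sqrt\mu$ and $2z\sqrt\mu\le\mu$. Parts (a) and (b) of Lemma \ref{lem:poisson} bound the lost-sales cost of this period by $\Gamma ne^{-4z^2/3}\le n$. So all lost sales together cost at most $qn$.

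It remains to bound the holding cost in the slow periods. The recursion $\bX_{(i+1)-}=(\max\{\bX_{i-},y_i\}-N(i,i+1])^+$, with $\bX_{0-}=x$, gives almost surely
\[
\bX_q=\max_{0\le i\le q-1}\big(y_i-N(i,q]\big)^+ .
\]
The term $i=0$ vanishes when the policy continues at $q$. For $1\le i\le q-2$, the mean of $N(i,i+2]$ is at most $2\mu_i$, and by \eqref{eq:mu} it exceeds $y_i$ by at least $6z\sqrt{\mu_i}$. By Lemma \ref{lem:poisson}(a), the $i$th term has expectation at most $ne^{-9z^2}\le1/n$. The term $i=q-1$ has expectation at most $(3z+1)\sqrt{\mu_{q-1}}+1=O(z^2n^{2^{-q}})$. Hence holding in the slow periods costs $O(z^2n^{1+2^{-b}})$.

By \eqref{eq:scales} and $q=O(z^2)$, the total cost is $O(pB)$. Together with Step 1, this gives a ratio of $\Omega(1/p)$, which proves (i) and (ii).

\smallskip
\textbf{Step 3: $V^{S/1/Z}\le(1+o(1))B$.} Order up to $2n$ at time zero and switch at $q$. By Lemma \ref{lem:poisson}, this costs at most $O(qn)+\Gamma ne^{-n/3}+B=(1+o(1))B$.

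\smallskip
\textbf{Step 4: $V^{D/1/Z}\ge(1-o(1))B$.} Take any policy that obeys $1/Z$, and let $y'=\bX_0$. If $\PP\{N_T>y'\}\ge1/n$, then with at least this probability some demand is not served from stock. The cost is then at least $\Gamma/n>B$.

Otherwise, Lemma \ref{lem:poisson}(c) gives $\PP\{N_T>y'-d\}\le\varepsilon_n:=1/n+d/\sqrt{2n}$, and $\varepsilon_n\to0$. For each slow period $k$, the event $\{N_k\le y'-d\}\in\cF_k$ thus has probability at least $1-\varepsilon_n$. On this event, the conditional expected cost of period $k$ is at least $B/n$ if $\tau\le k$. It is at least $c_1(d-1)\ge B/n$ if $\tau>k$. Summing over the slow periods gives a cost of at least $(1-\varepsilon_n)B$.

\smallskip
Both $V^{S/\infty/F}$ and $V^{D/1/Z}$ are at most $V^{S/1/Z}$. By Steps 1, 3 and 4, all three values equal $(1+o(1))B$. With Step 2, this proves \eqref{eq:compl}.
\end{proof}

\section{Proof of the Result in Section \ref{sec:example}}\label{app:two}

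\begin{proof}[Proof of Proposition \ref{prop:two}]
For a large integer $m$, take $m^2$ fast periods with intensity $n/m^2$, followed by $m^3$ slow periods with intensity $m^{-4}$. Let $c_1=\bar c=m^{-3}$, $K=c_4=\delta=0$ and $c_2=c_3=Bm$.

Under a static policy, a slow period after the switch costs $Bm^{-3}$. A slow period before the switch has holding cost at least $m^{-3}(\EE(x-\xi_n)^+-1/m)$. Hence
\[
V^{S/\infty/F}\ge\min\{B,\ \EE(x-\xi_n)^+-1/m\}.
\]

Now consider the policy that orders one unit whenever a review finds no stock. It stops at epoch $m^2$ if $N_{m^2}<x$, and at $T$ otherwise. Since $\EE(\xi_\mu-1)^+\le\mu^2/2$, its lost sales cost at most $Bm(n^2m^{-2}+m^{-5})$. This tends to zero as $m\to\infty$, and so do its purchasing cost and its holding cost in the fast periods. If $N_{m^2}<x$, the slow periods cost $B$. Otherwise the policy holds at most one unit in them, at a total cost of at most $1$. Hence
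\[
\limsup_{m\to\infty} V^{D/\infty/F}\le1+(B-1)\PP\{\xi_n<x\}.
\]

Finally, let $x=n=500$. Stirling's formula gives
\[
\EE(n-\xi_n)^+=n\,\PP\{\xi_n=n\}\ge\sqrt{n/(2\pi)}\,e^{-1/(12n)}>8.9 .
\]
Also $\PP\{\xi_n=n-1-i\}\le\PP\{\xi_n=n+i\}$ for all $i\ge0$, so $\PP\{\xi_n<n\}\le1/2$. With $B=8.9$, the bound is at least $8.9/4.95>1.79$.
\end{proof}

\end{document}
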